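# Online k-means Clustering by Restarting Around the Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online $k$-means clustering in $[0,1]^d$, where $k$ centers must be announced before each of $T$ points is revealed. Cohen-Addad, Guedj, Kanade and Rom obtained expected $(1+\varepsilon)$-approximate regret $\tilde O(\sqrt T)$ in time $T\cdot O(\sqrt d\,k^2\varepsilon^{-2}\log T)^{k(d+O(1))}$. We give a short, self-contained proof of this guarantee, for a known horizon $T\ge2$ and $0<\varepsilon\le1$, using a different algorithm.

The algorithm restarts ordinary multiplicative weights in epochs, and refines its grid around the best expert of each epoch. That expert is either nearly as good as the optimal solution on the epoch, or it halves the distance from the past best experts to some optimal center. No coreset, region decomposition or tree of experts is needed.

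Within the same running time, the expected approximate regret improves to $O(\sqrt{kd^3T\log T})$. For fixed $k$, $d$ and $\varepsilon$ it is polylogarithmic in $T$.

## 1 Introduction

In the online clustering problem of Dasgupta [1], an algorithm commits to $k$ centers, sees a point, and pays the squared distance from that point to the nearest center. Its total loss is compared with $\mathrm{OPT}$, the loss of the best $k$ fixed centers in hindsight.

The main theorem of Rom's dissertation [2, Theorem 7.1], which also appears in Cohen-Addad et al. [3], gives an algorithm with expected loss and running time

$$(1+\varepsilon)\,\mathrm{OPT}+O\!\left(k\sqrt{d^3T}\,\log\frac{kT^3\sqrt d}{\varepsilon^2}\right)\qquad\text{and}\qquad T\cdot O\!\left(\sqrt d\,k^2\varepsilon^{-2}\log T\right)^{k(d+O(1))}.\tag{1}$$

The difficulty is in the running time. A grid fine enough for every stream has polynomially many points in $T$. For fixed $k,d,\varepsilon$, the bound (1) pays for only polylogarithmically many, so they have to be placed as the data arrive.

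We let the expert algorithm place them. It already knows which expert has done best, and the centers of that expert tell us where to refine. This gives (1) for all $k,d\ge1$, $T\ge2$ and $0<\varepsilon\le1$, with a smaller additive term (Theorem 5.1). We prove the guarantee for a new algorithm, and make no claim about the particular algorithm of [2, 3].

### 1.1 Structure of the Paper

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves the standard bounds for multiplicative weights and for a uniform grid. Section 5 contains the algorithm and the proof of the main theorem. Section 6 compares this proof with the original.

### 1.2 Account of Work

Both lemmas of Section 4 are known, and the second is essentially [2, Theorem 4.3]. They are proved here so that the argument depends on no outside result. The contribution is Algorithm 1 and its analysis, in particular Lemma 5.5. The ideas it borrows are credited in the next section.

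## 2 Related Work

### 2.1 Online k-means Clustering

**Incremental coresets.** The proof of (1) in [2, 3] maintains a growing coreset, built from the streaming algorithm of Charikar et al. [4] and the sampling scheme of Chen [5]. The coreset drives a hierarchical decomposition of the box, and a variant of multiplicative weights runs on the resulting tree. We know of no other proof of (1). We keep from it the plan of using few, adaptively chosen sites, and the observation that the resolution around each optimal center can improve only logarithmically many times.

**Projected experts.** Gogate et al. [6, Theorem 3.1] use a random projection to obtain a number of experts independent of $d$ and $T$. Their bound has an additive term $O(\varepsilon T)$, which is linear in $T$ for fixed $\varepsilon$, so it does not give (1).

**Clustering with experts.** Choromanska and Monteleoni [7] obtain logarithmic approximate regret with the help of auxiliary algorithms that have already seen the next point. No such information is available in our setting.

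### 2.2 Related Techniques

**Exponential grids.** Small sets of candidate centers for offline $k$-means go back to Matoušek [8]. Grids that become coarser with the distance from a rough solution are used by Har-Peled and Mazumdar [9]. Our sites are a coordinatewise version of these grids.

**Progress arguments and phases.** Meyerson [10] analyzes online facility location through the distance scales around each optimal center. Aggarwal et al. [11] analyze adaptive sampling by showing that either the current centers are good or the next one is likely to make progress. Lemma 5.5 is a deterministic argument in the same spirit. Phases in which the cost grows geometrically appear in [4] and in Lattanzi and Vassilvitskii [12].

**Multiplicative weights.** The algorithm is due to Littlestone and Warmuth [13] and Freund and Schapire [14]. Foster et al. [15] emphasize that a multiplicative slack makes its additive error independent of the horizon, which is why our restarts are cheap. Cohen and Mannor [16] also restart it when the expert set grows, with a different rule for adding experts.

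## 3 Preliminaries and Notation

The algorithm is given integers $k,d\ge1$ and $T\ge2$, and a number $\varepsilon\in(0,1]$. The stream is $x_1,\dots,x_T\in[0,1]^d$. Norms are Euclidean, and $\log$ is to base 2. Running times count operations on real numbers, including exponentials and uniform random draws. Constants hidden by $O(\cdot)$ are absolute.

For a tuple $C$ of centers in the box, put
$$\mathrm{dist}(x,C)=\min_{c\in C}\|x-c\|,\qquad \ell(C,x)=\mathrm{dist}(x,C)^2\in[0,d].$$
For a part $X$ of the stream, $\ell(C,X)$ is the sum of $\ell(C,x)$ over $x\in X$, with multiplicity. We fix an optimal $k$-tuple $C^*$ for the whole stream and call its loss $\mathrm{OPT}$. Its centers may be taken in the box, since projecting onto the box increases no distance to a data point.

As in [2], candidate centers are called *sites*, and a $k$-tuple of sites is an *expert*. A tuple may repeat a site, since adding arbitrary further centers can only lower the loss.

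At step $t$ our algorithms draw $C_t$ from a distribution $p_t$ that is determined by $x_1,\dots,x_{t-1}$. Write
$$a_t=\sum_C p_t(C)\,\ell(C,x_t),\qquad A=\sum_{t=1}^T a_t .$$
For a fixed stream, $A$ is the expected total loss, and we bound it for every stream. If $x_t$ is instead chosen adaptively from $C_1,\dots,C_{t-1}$, we still have $\mathbb E\,\ell(C_t,x_t)=\mathbb E\,a_t$. Our bounds therefore hold for such an adversary too, with $\mathbb E\,\mathrm{OPT}$ in place of $\mathrm{OPT}$.

Finally, set
$$\lambda=\log(2T),\qquad B=\sqrt d\,k^2\varepsilon^{-2}\lambda .$$
Since $2\le\lambda\le2\log T$, the number $B$ is the base of the running time in (1), up to a factor of 2. Note that $B\ge2$ and $kd\le B^2$.

## 4 Regret Minimization Using a Fixed Grid

The *Multiplicative Weights Update Algorithm* (MWUA) with rate $\eta>0$ plays each expert $C$ with probability proportional to the weight $\exp(-\eta\,\ell(C,X)/d)$, where $X$ consists of the points seen since it was started. With $N$ experts, one step takes time $O(kdN)$, including the computation of $a_t$.

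**Lemma 4.1.** *Suppose that MWUA, with at most $N$ experts and rate $\eta$, has processed the points $X$. Then for every expert $C$,*
$$(1-\eta)\sum_{t}a_t\le\ell(C,X)+\frac d\eta\ln N,$$
*where the sum is over the steps of this run.*

*Proof.* For $0\le z\le\eta$ we have $e^{-z}\le1-z+z^2\le1-(1-\eta)z$. Hence step $t$ multiplies the total weight by at most
$$1-(1-\eta)\eta a_t/d\le\exp\big(-(1-\eta)\eta a_t/d\big).$$
The total weight starts at no more than $N$ and ends at no less than $\exp(-\eta\,\ell(C,X)/d)$. Taking logarithms gives the claim. □

**Lemma 4.2.** *Let $m=\lceil T^{1/4}\rceil$. Cut the box into $m^d$ equal cubes and take their midpoints as sites. MWUA on the resulting $N=m^{kd}$ experts, with $\eta=\sqrt{(\ln N)/T}$, satisfies*
$$A\le\mathrm{OPT}+O\big(\sqrt{kd^3T\log T}\big).$$

*Proof.* Partition the stream according to the nearest center of $C^*$. A nonempty part $P$ with mean $\mu$ satisfies, for every point $g$,
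$$\sum_{x\in P}\|x-g\|^2=\sum_{x\in P}\|x-\mu\|^2+|P|\,\|\mu-g\|^2 .$$
So $\mu$ serves $P$ at least as well as its center in $C^*$ does, and the site nearest to $\mu$ costs at most $|P|\,d/(4m^2)$ more. Thus some expert has loss at most $\mathrm{OPT}+d\sqrt T/4$. Lemma 4.1 and $A\le dT$ give
$$A\le\mathrm{OPT}+d\sqrt T/4+2d\sqrt{T\ln N}.$$
As $2\le m\le T$, we have $0<\ln N\le kd\ln T$, and the claim follows. □

## 5 Approximate Regret Minimization Using Restarts

The algorithm has three parts.

1. A set of *sites* (Section 5.1), placed densely near a set $F$ of *anchors* and sparsely far from it.
2. A division of time into *epochs* (Section 5.2), each of which carries a small share of the total loss.
3. The *leader* of each epoch (Section 5.3), that is, its best expert, whose centers become new anchors.

The parameters are
$$\delta=\frac\varepsilon{22},\qquad\gamma=\frac{\delta}{k\lambda},\qquad r_i=\frac{(1+\delta)^i-1}{\sqrt T}\quad(i=0,1,2,\dots).$$
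Let $D=\{\pm r_i: r_i\le1\}$. The sites around a set of anchors $F$ are
$$S(F)=\{y+z:\ y\in F,\ z\in D^d\}\cap[0,1]^d .$$

> **Algorithm 1: Restarting around the leader**
>
> Set $F_1=\{0\}$, the origin. For $e=1,2,\dots$, while points remain:
>
> 1. Start a fresh copy of MWUA with rate $\delta$ on the experts $S(F_e)^k$.
> 2. Let $A_e$ be the sum of $a_t$ over the steps of this copy so far. Stop the copy as soon as
> $$A_e\ge d+\gamma\,(A_1+\dots+A_{e-1}),$$
> or when the stream ends. These steps form epoch $e$, and $X_e$ denotes their points.
> 3. Let the leader $H_e$ be the first expert in $S(F_e)^k$ that minimizes $\ell(\cdot,X_e)$. Form $F_{e+1}$ by adding its centers to $F_e$.

The epochs, anchors and leaders are determined by the stream. Randomness is used only to draw $C_t$ from $p_t$.

We state the main theorem and the guarantee of Algorithm 1 now, and prove both in Section 5.4.

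**Theorem 5.1 (Main theorem).** *There is an online algorithm that, given $k,d\ge1$, $T\ge2$ and $0<\varepsilon\le1$, has expected loss at most*
$$(1+\varepsilon)\,\mathrm{OPT}+O\big(\sqrt{kd^3T\log T}\big)$$
*on every stream of $T$ points in $[0,1]^d$, and has worst-case running time*
$$T\cdot O\big(\sqrt d\,k^2\varepsilon^{-2}\log T\big)^{k(d+4)} .$$

Since $\sqrt{k\log T}\le k\log(kT^3\sqrt d/\varepsilon^2)$, this implies (1).

**Theorem 5.2.** *Under the same assumptions, Algorithm 1 has worst-case running time $T\cdot O(B)^{k(d+4)}$ and expected loss*
$$A\le(1+\varepsilon)\,\mathrm{OPT}+O\big(k^2d^2\varepsilon^{-2}\log^2T\cdot\log B\big).$$

### 5.1 Sites

Put $u=\sqrt{d/T}$, and measure how far a point $c$ is from the anchors by
$$\rho_e(c)=\mathrm{dist}(c,F_e)+u .$$

**Lemma 5.3.** *For every $c\in[0,1]^d$ there is a site $c'\in S(F_e)$ with $\|c-c'\|\le\delta\,\rho_e(c)$.*

*Proof.* Let $y$ be an anchor nearest to $c$, and let $z=c-y\in[-1,1]^d$. Round each coordinate of $z$ toward zero to an element of $D$, and call the result $z'$. If $r_i\le|z_j|<r_{i+1}$, then
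$$|z_j-z'_j|\le r_{i+1}-r_i=\delta\big(r_i+1/\sqrt T\big)\le\delta\big(|z_j|+1/\sqrt T\big).$$
By the triangle inequality, $\|z-z'\|\le\delta(\|z\|+u)$. Each coordinate of $c'=y+z'$ lies between those of $y$ and $c$. So $c'$ is in the box, and it is the required site. □

### 5.2 Epochs

Let $E$ be the number of epochs.

**Lemma 5.4.** *We have $E\le\lambda/\gamma$. Every epoch has $A_e\le2d+\gamma A$ and uses at most $N=(66B)^{k(d+2)}$ experts.*

*Proof.* Before the last step of an epoch, its loss is below $d+\gamma A$. The last step adds at most $d$.

Every epoch except the last meets the stopping rule. So if $E\ge2$, induction gives
$$d\,(1+\gamma)^{E-2}\le A_1+\dots+A_{E-1}\le dT.$$
Since $\log(1+s)\ge s$ for $s\in[0,1]$, we get $E\le2+(\log T)/\gamma\le\lambda/\gamma$. This also holds when $E=1$.

For $e\le E$ it follows that $|F_e|\le kE\le22k^2\lambda^2/\varepsilon\le22B^2$. The condition $r_i\le1$ means $(1+\delta)^i\le1+\sqrt T$, which forces $i\le\lambda/\delta$. Hence $|D|\le1+2\lambda/\delta\le66B$. There are therefore at most $|F_e|\,|D|^d\le(66B)^{d+2}$ sites, even if repetitions are counted. □

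### 5.3 The Leader

Call epoch $e$ a *progress epoch* if $\rho_{e+1}(c)<\rho_e(c)/2$ for some $c\in C^*$. This notion is used only in the analysis.

**Lemma 5.5.** *There are at most $k\lambda$ progress epochs. In every other epoch,*
$$(1-8\delta)\,\ell(H_e,X_e)\le(1+2\delta)\,\ell(C^*,X_e)+2\delta u^2|X_e| .$$

*Proof.* For each $c\in C^*$, the sequence $\rho_e(c)$ is nonincreasing and lies in $[u,\sqrt d+u]$. It can therefore be halved at most $\log(1+\sqrt T)\le\lambda$ times. This proves the first claim.

Now suppose that $e$ is not a progress epoch. Round each $c\in C^*$ to a site $c'$ by Lemma 5.3, obtaining an expert $C'$. Fix $x\in X_e$ and a center $c\in C^*$ nearest to it, and write $s=\|x-c\|$ and $h=\mathrm{dist}(x,H_e)$. The centers of $H_e$ belong to $F_{e+1}$, so
$$\|c-c'\|\le\delta\rho_e(c)\le2\delta\rho_{e+1}(c)\le2\delta\big(\mathrm{dist}(c,H_e)+u\big)\le2\delta\,(s+h+u).$$
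Hence $\mathrm{dist}(x,C')\le(1+2\delta)s+2\delta h+2\delta u$. The three coefficients sum to $1+6\delta$, so the Cauchy–Schwarz inequality gives
$$\frac{\ell(C',x)}{1+6\delta}\le(1+2\delta)s^2+2\delta h^2+2\delta u^2 .$$
Sum over $x\in X_e$. The leader satisfies $\ell(H_e,X_e)\le\ell(C',X_e)$, and $1/(1+6\delta)\ge1-6\delta$, so
$$(1-6\delta)\,\ell(H_e,X_e)\le(1+2\delta)\,\ell(C^*,X_e)+2\delta\,\ell(H_e,X_e)+2\delta u^2|X_e| .$$
Moving the middle term on the right to the left completes the proof. □

### 5.4 Approximate Regret Bound

*Proof of Theorem 5.2.* Lemma 4.1, applied to the leader, gives
$$(1-\delta)A_e\le\ell(H_e,X_e)+\frac d\delta\ln N.$$
If $e$ is not a progress epoch, multiply by $1-8\delta$ and apply Lemma 5.5 to get
$$(1-9\delta)A_e\le(1+2\delta)\,\ell(C^*,X_e)+2\delta u^2|X_e|+\frac d\delta\ln N .$$
By Lemmas 5.4 and 5.5, the progress epochs have total loss at most
$$k\lambda\,(2d+\gamma A)=2kd\lambda+\delta A.$$
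Adding over all epochs, and using $u^2T=d$, we obtain
$$(1-10\delta)A\le(1+2\delta)\,\mathrm{OPT}+2\delta d+2kd\lambda+\frac{Ed}\delta\ln N .$$

Since $\delta\le1/22$, we have $1-10\delta>1/2$ and
$$(1+\varepsilon)(1-10\delta)=1+12\delta-220\delta^2\ge1+2\delta .$$
Also $E\le k\lambda^2/\delta$ and $\ln N=O(kd\log B)$. Dividing by $1-10\delta$ gives
$$A\le(1+\varepsilon)\,\mathrm{OPT}+O\big(k^2d^2\varepsilon^{-2}\lambda^2\log B\big),\tag{2}$$
which is the stated bound.

A step of MWUA takes time $O(kdN)$. So do finding the leader and listing the new experts, which happen at most once per step. Repeated sites may be left in the list, since Lemma 5.4 counts them. As $kd\le B^2$, the total time is $T\cdot O(B)^{k(d+4)}$. □

*Proof of Theorem 5.1.* If $B\ge T^{1/4}$, use the fixed grid of Lemma 4.2. It has at most $(2B)^{kd}$ experts, so both the loss and the running time are as claimed.

If $B<T^{1/4}$, use Algorithm 1. The additive term in (2) is then
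$$O\big(d^{3/2}B\,\lambda\log B\big)=O\big(d^{3/2}\,T^{1/4}\log^2T\big)=O\big(\sqrt{d^3T}\big),$$
and Theorem 5.2 gives the running time. □

## 6 Conclusion

### 6.1 Summary

The leader of an epoch either competes with $C^*$ on that epoch or halves $\rho_e(c)$ for some optimal center $c$. The second case occurs at most $k\lambda$ times. Epochs are short enough that all these cases together cost a $\delta$ fraction of the total loss, plus $2kd\lambda$. Each restart adds only $(d/\delta)\ln N$ to the bound, and there are few restarts.

### 6.2 Comparison with Previous Work

The proof in [2, 3] summarizes the data so as to preserve the loss of every set of centers. Here only $C^*$ has to be approximated, and it may be approximated badly in a few epochs. This removes each of the earlier components.

| Task | Proof in [2, 3] | This proof |
|---|---|---|
| Deciding where to refine | Streaming bicriteria approximation [4] and an incremental version of the coreset of [5] | Keep the past leaders |
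| Building the sites | Hierarchical region decomposition, counted by spherical shells | Round each coordinate (Lemma 5.3) |
| Changing the experts | Multiplicative weights on a tree with masses | Restart |
| Bounding the rounding error | Telescoping coreset estimates over prefixes of the stream | Triangle inequality within one epoch (Lemma 5.5) |

The guarantees are also stronger. The additive term of Theorem 5.1 does not depend on $\varepsilon$. For fixed $k$, $d$ and $\varepsilon$, Theorem 5.2 replaces $\tilde O(\sqrt T)$ by $O(\log^2T\,\log\log T)$ as $T\to\infty$. Both bounds hold in expectation against an adversary that sees the centers played at earlier steps.

### 6.3 Extensions

The running time remains exponential in $kd$, so the dependence on dimension discussed in [2, Section 9.3.3] is not removed. In Algorithm 1, the dimension enters the exponent only through the size of the site set. A natural question is whether a smaller, data-dependent site set could support an analogue of Lemma 5.5.
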